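# Which Dissimilarities Can an Election Produce? Universality of the Geometric Hamming and Jaccard Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric Hamming and geometric Jaccard are recently proposed dissimilarity measures for candidates in approval elections. Both violate the triangle inequality, and we ask what constrains them in its place. We show that almost nothing does. A matrix with entries in $[0,1)$ is the geometric Jaccard matrix of a weighted election if and only if it is symmetric, has zero diagonal, and its zeros form a comparability graph. We then determine how many unweighted voters are needed to approximate every dissimilarity matrix on $m$ candidates within a fixed error. For geometric Jaccard the answer is $\exp(\Theta(m\ln\ln m/\ln m))$. If the matrix may be rescaled, the answer is $m^{(1+o(1))\ln m/\ln\ln m}$ for both measures. These are counterparts, for dissimilarities, of the theorems of McGarvey, Stearns, and Erdős and Moser on majority relations.

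## 1 Introduction

To cluster or visualize the candidates in an approval election, one usually starts from the matrix of their pairwise dissimilarities. Part of the structure of this matrix comes from the voters, and part is imposed by the measure. Under the Hamming or Jaccard distance, for example, two candidates that are close to a third are close to each other, however the voters behave.

A recent axiomatic study of these distances [1] argues against one of their shared axioms, Independent Symmetry. It replaces the arithmetic mean of the two set differences by a power mean, which gives families $H_p$ and $J_p$. The geometric mean yields *geometric Hamming*, $H_0$, and *geometric Jaccard*, $J_0$, and the latter does particularly well on participatory budgeting data. As noted in [1], both vanish on nested sets and so cannot satisfy Triangle Inequality. This leaves open whether they impose any structure at all.

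We therefore ask *which matrices these measures can produce, and with how many voters*. For majority relations the corresponding question is classical: every tournament arises from some election [13], and $\Theta(m/\ln m)$ voters are necessary and sufficient [14, 7].

We prove that geometric Jaccard satisfies no nontrivial closed condition, since its matrices are dense among all dissimilarity matrices with entries in $[0,1]$. In particular, no relaxed triangle inequality or constraint on larger tuples can be found for it. The same holds for geometric Hamming up to scale, and it fails for every $p>0$.

Our main results, summarized in Table 1, give the size of the electorate that this requires. The bounds are tight for every fixed error below $1/2$, and the lower bounds hold for almost every zero-one matrix. Thus, elections of polynomial size do have structure, although no single inequality expresses it. The longest proof is given in Appendix A.

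*Table 1: Voters needed to approximate every dissimilarity matrix on $m$ candidates. The symbol ✗ means that, for small error, no number suffices even for $m=3$.*

| Measure | Without rescaling | Up to scale |
|---|---|---|
| $H_p$, $J_p$ for $p>0$ | ✗ | ✗ |
| $H_0$ | ✗ | $m^{(1+o(1))\ln m/\ln\ln m}$ (Theorem 3.1) |
| $J_0$ | $\exp(\Theta(m\ln\ln m/\ln m))$ (Theorem 4.3) | $m^{(1+o(1))\ln m/\ln\ln m}$ (Theorem 5.1) |

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. Throughout, $\varepsilon\in(0,1/2)$ is fixed and $\gamma=1/2-\varepsilon$. Unless stated otherwise, asymptotic notation refers to $m\to\infty$, and its constants may depend on $\varepsilon$.

### 2.1 Elections

An *election* has candidates $[m]$ and $n$ voters. Candidate $i$ is represented by the set $A_i$ of voters who approve it or, equivalently, by a binary vector. In a *weighted election*, voters have nonnegative real weights and $|A|$ denotes the total weight of $A$. The *score* of $i$ is $s_i=|A_i|$. For $i<j$, we put

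$$a_{ij}=|A_i\setminus A_j|,\qquad b_{ij}=|A_j\setminus A_i|,\qquad c_{ij}=|A_i\cap A_j|,\qquad d_{ij}=\sqrt{a_{ij}b_{ij}}.$$

Note that $b_{ij}=a_{ij}+s_j-s_i$ and $c_{ij}=s_i-a_{ij}$.

A voter *inverts* a pair $i<j$ if she approves $i$ but not $j$. Hence $a_{ij}$ is the weight of the voters who invert this pair. A *suffix voter* approves a set $\{j,\dots,m\}$ and inverts nothing. If the current scores are $e_j$, and the sequence $s_j-e_j$ is nonnegative and nondecreasing, then adding $m$ suffix voters brings the scores to $s_j$ without changing any $a_{ij}$.

Weights can be removed by rounding.

**Lemma 2.1.** *Suppose a weighted election has at most $2m^2$ voters, total weight $W$, and $a_{ij},b_{ij},c_{ij}\ge\omega>0$ for all $i<j$. Then there is an unweighted election with $O(m^3W/\omega)$ voters in which each of these quantities is multiplied by $m^3/\omega$, up to a factor in $[1,1+2/m]$.*

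*Proof.* Replace a voter of weight $\mu$ by $\lceil \mu m^3/\omega\rceil$ copies. Each scaled quantity is at least $m^3$, and rounding adds at most $2m^2$ to it. □

### 2.2 Dissimilarity Measures

Let $M_p(a,b)=((a^p+b^p)/2)^{1/p}$ for $p>0$, and let $M_0(a,b)=\sqrt{ab}$. The measures introduced in [1] are

$$H_p(i,j)=\frac{2M_p(a_{ij},b_{ij})}{n},\qquad J_p(i,j)=\frac{2M_p(a_{ij},b_{ij})}{2M_p(a_{ij},b_{ij})+c_{ij}},$$

where we take $0/0=0$. In a weighted election, $n$ is replaced by the total weight. For $p=1$ these are the Hamming and Jaccard distances.

A *target* is a symmetric matrix $D\in[0,1]^{m\times m}$ with zero diagonal.

**Definition 2.2 (Realization).** An election *$\varepsilon$-realizes* a target $D$ under a measure $f$ if $|f(i,j)-D_{ij}|\le\varepsilon$ for all $i<j$. It does so *up to scale* if this holds for $\lambda f$ with some $\lambda>0$.

Let $N_f(m,\varepsilon)$ be the least $N$ such that every $m\times m$ target is $\varepsilon$-realized by an unweighted election with at most $N$ voters. Define $N_f^*(m,\varepsilon)$ in the same way for realization up to scale.

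The negative entries of Table 1 are immediate. For $p>0$, the measures $H_p$ and $J_p$ are within constant factors of the metrics $H_1$ and $J_1$. For small $\varepsilon$, this excludes the target with $D_{12}=D_{23}=0$ and $D_{13}=1$, even up to scale. Moreover, $H_0\le H_1$, and the Hamming distances among three candidates sum to at most $2$. So, without rescaling, $H_0$ cannot approximate three entries equal to $1$ when $\varepsilon<1/3$.

## 3 Universality of the Geometric Hamming Measure

We start with geometric Hamming, for which we determine the logarithm of the number of voters asymptotically.

**Theorem 3.1.** *For every $\varepsilon\in(0,1/2)$,*

$$\ln N^*_{H_0}(m,\varepsilon)=(1+o(1))\frac{\ln^2m}{\ln\ln m}.$$

Once the scores are fixed, the equation $d_{ij}=D_{ij}$ prescribes the weight of the voters who invert $(i,j)$. The difficulty is that a voter who inverts one pair usually has to invert others. We arrange the scores hierarchically, so that these side effects fall on pairs that need much more weight anyway.

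**Proposition 3.2.** *Let $m=r^h$ with integers $r\ge2$ and $h\geq 1$. Let $\kappa\in(0,1]$, $K=16/\kappa^2$, and $S=r^{h(h+3)/2}K^{rh}$. For every target $D$ whose off-diagonal entries are at least $\kappa$, there is a weighted election with $d_{ij}=D_{ij}$ for all $i<j$. It has at most $m^2$ voters, total weight at most $3S$, and $a_{ij},b_{ij},c_{ij}\ge\kappa^2/S$.*

*Proof.* Identify the candidates, in lexicographic order, with the strings $(u_h,\dots,u_1)\in[r]^h$. An *$\ell$-block* consists of the $r^\ell$ candidates with given digits above position $\ell$. The *level* of a pair is the highest position at which its strings differ. Put $T_1=m$ and $T_\ell=r^\ell K^rT_{\ell-1}$ for $\ell\ge2$, so that $T_hK^r\le S$. The intended scores are

$$s_i=\sum_{\ell=1}^hT_\ell K^{u_\ell(i)}\le 2S.$$

Let $i<j$ have level $\ell$, and let $u=u_\ell(j)\ge2$. Positions below $\ell$ contribute at most $T_\ell$ in absolute value to $s_j-s_i$. Hence $T_\ell K^u/2\le s_j-s_i\le T_\ell K^u-1$. The positive root $\alpha_{ij}$ of $\alpha(\alpha+s_j-s_i)=D_{ij}^2$ is at most $1$, so

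$$\frac{\kappa^2}{T_\ell K^u}\le\alpha_{ij}\le\frac{2}{T_\ell K^u}.\tag{1}$$

We achieve $a_{ij}=\alpha_{ij}$ in stages $\ell=h,\dots,1$. At stage $\ell$, for each candidate $i$, we add voters of total weight at most $2/(T_\ell K^2)$ who invert only pairs inside the $\ell$-block of $i$. In particular, later stages do not affect pairs of level $\ell$.

Before stage $\ell$, the voters who invert a given pair $(i,j)$ of level $\ell$ have weight at most

$$\sum_{\ell'>\ell}\frac{2r^{\ell'}}{T_{\ell'}K^2}\le\frac{4}{T_\ell K^{r+2}}\le\frac{\alpha_{ij}}2.$$

Thus, the weight $\beta_{ij}$ that is still missing lies in $[\alpha_{ij}/2,\alpha_{ij}]$.

Fix $i$, and let $F$ be the set of $j>i$ such that $(i,j)$ has level $\ell$. If $F$ is empty, we add nothing. By (1) and the choice of $K$,

$$\beta_{ij}>\beta_{ij'}\quad\text{whenever } j,j'\in F\text{ and }u_\ell(j)<u_\ell(j').\tag{2}$$

For $0\le\theta<\max_{j\in F}\beta_{ij}$, consider the ballot that approves exactly the candidate $i$, the candidates $j\in F$ with $\beta_{ij}\le\theta$, and all candidates after the $\ell$-block of $i$. There are at most $|F|$ distinct ballots of this form. We give each a weight equal to the length of the set of $\theta$ that produce it.

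These voters invert only pairs inside the block, and their total weight is at most $2/(T_\ell K^2)$. By (2), the only pairs of level $\ell$ that they invert are the pairs $(i,j)$ with $j\in F$. Each such pair receives weight exactly $\beta_{ij}$, which completes the stage.

All stages together use at most $\binom m2$ voters, of total weight at most $\sum_\ell 2m/(T_\ell K^2)\le1$. Since $s_1\ge1$ and consecutive intended scores differ by at least $1$, suffix voters bring the scores to $s_i$. Then $d_{ij}=D_{ij}$, and the total weight is at most $s_m+1\le3S$. Finally, $b_{ij}\ge a_{ij}\ge\kappa^2/S$ by (1), and $c_{ij}\ge s_1-1\ge1$. □

For the lower bound we use a pseudorandom target. A *sign matrix* $\sigma$ is symmetric, with zero diagonal and all other entries $\pm1$. An $m\times m$ sign matrix is *$C$-mixing* if every principal submatrix $\sigma_I$ has operator norm at most $C\sqrt{|I|\ln m}$. Almost every sign matrix is $8$-mixing (Lemma A.1).

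We state the bound with some slack in its constants, which we use in Section 5.

**Proposition 3.3.** *Let $\sigma$ be a $10$-mixing $m\times m$ sign matrix. Suppose an election with $n$ voters of equal weight has $d_{ij}\le\varepsilon$ whenever $\sigma_{ij}=-1$, and $1-\varepsilon\le d_{ij}\le5$ whenever $\sigma_{ij}=1$. Then $\ln n\ge(1-o(1))\ln^2m/\ln\ln m$.*

The full proof is in Appendix A. It shows that a hierarchy of scores like the one above is unavoidable. The inversions between two distant groups of candidates must correlate with $\sigma$. A single voter can contribute to this correlation only by inverting many pairs inside the groups, and that forces many scores to lie close together.

*Proof of Theorem 3.1.* For the upper bound, let $r=\lceil\ln m/\ln\ln m\rceil$ and $h=\lceil\ln m/\ln r\rceil$. Pad the target to $r^h$ candidates, and raise its off-diagonal entries to at least $\kappa=\varepsilon/2$. For large $m$, Proposition 3.2 and Lemma 2.1 give an $\varepsilon$-realization up to scale with $n=O(r^{3h}S^2)$ voters. Hence

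$$\ln n\le h^2\ln r+O(hr)=(1+o(1))\frac{\ln^2m}{\ln\ln m}.$$

For the lower bound, take an $8$-mixing $\sigma$ and set $D_{ij}=(1+\sigma_{ij})/2$ for $i\ne j$. Suppose $n$ voters $\varepsilon$-realize $D$ with scale $\lambda$. Giving each voter weight $2\lambda/n$ makes $d_{ij}=\lambda H_0(i,j)$, so Proposition 3.3 applies. □

## 4 Universality of the Geometric Jaccard Measure

Geometric Jaccard is universal even without rescaling. For $D_{ij}<1$, put $w_{ij}=\big(D_{ij}/(2-2D_{ij})\big)^2$. If $c_{ij}>0$, then

$$J_0(i,j)=D_{ij}\iff a_{ij}b_{ij}=w_{ij}c_{ij}^2.\tag{3}$$

The *zero graph* of $D$ joins distinct $i$ and $j$ when $D_{ij}=0$. A *comparability graph* is a graph whose edges are the comparable pairs of some partial order.

**Theorem 4.1.** *A target with all entries smaller than $1$ is the $J_0$ matrix of a weighted election if and only if its zero graph is a comparability graph.*

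*Proof.* After discarding voters of weight zero, $J_0(i,j)=0$ holds exactly when $A_i$ and $A_j$ are nested. Inclusion, with ties broken by index, is a partial order. This proves necessity.

Conversely, let $\preceq$ be a partial order whose comparability graph is the zero graph, and number the candidates along a linear extension. We aim at the scores $s_i=\rho^i$. In this proof $D$ is fixed and $\rho\to\infty$.

For an incomparable pair $i<j$, the intermediate value theorem gives $\alpha_{ij}\in(0,s_i)$ with

$$\alpha_{ij}(\alpha_{ij}+s_j-s_i)=w_{ij}(s_i-\alpha_{ij})^2.$$

This equation gives $\alpha_{ij}=O(s_i/\rho)$, and then $\alpha_{ij}=(1+O(1/\rho))\,w_{ij}\rho^{2i-j}$.

For each such pair, introduce a voter $v_{ij}$ who approves $\{k:k\succeq i\}\cup\{k:k>j\}$. This set is upward closed, so $v_{ij}$ inverts no comparable pair. She inverts $(i,j)$, and every pair $(k,l)$ that she inverts satisfies $i\le k<l\le j$.

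We assign the weights in order of decreasing $l-k$. The weight of $v_{kl}$ is $\alpha_{kl}$ minus the weights of the other voters $v_{ij}$ who invert $(k,l)$. Each of these has $2i-j\le2k-l-1$ and, by induction, weight in $[0,\alpha_{ij}]$. The amount subtracted is therefore $O(\alpha_{kl}/\rho)$, and the weight of $v_{kl}$ lies in $[0,\alpha_{kl}]$ for large $\rho$.

Now $a_{ij}=\alpha_{ij}$ for incomparable pairs, and $a_{ij}=0$ for comparable ones. Candidate $k$ is approved only by voters $v_{ij}$ with $i\le k$, so its current score is $O(\rho^{k-1})$. Suffix voters bring the scores to $\rho^k$, and (3) completes the proof. □

**Example 4.2.** Take five candidates, with dissimilarity $\delta$ along a five-cycle and $0.99$ on its chords. This target is realized exactly for every $\delta\in(0,1)$. It is not realized for $\delta=0$, because the five-cycle is not a comparability graph.

The proof above uses a separate order of magnitude for each score, and hence exponentially many voters. One can do somewhat better.

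**Theorem 4.3.** *For every $\varepsilon\in(0,1/2)$,*

$$\ln N_{J_0}(m,\varepsilon)=\Theta\!\left(\frac{m\ln\ln m}{\ln m}\right).$$

*Proof of the upper bound.* Move each off-diagonal entry by at most $\varepsilon/2$ into a fixed finite subset of $(0,1)$. All $w_{ij}$ are then $\Theta(1)$.

By Ramsey's theorem, a complete graph on $M$ vertices whose edges have a fixed number of colors contains a monochromatic clique of size $\Omega(\ln M)$. So there is an integer $k=\Theta(\ln m)$, with $2^k\le m$, such that any $\sqrt m$ or more candidates include $k$ whose mutual entries are all equal. Remove such sets greedily, and leave the remaining candidates as singletons. This gives classes $C_1,\dots,C_h$ with $h=O(m/\ln m)$. Number the candidates class by class, and put $\rho=k^3$.

Let $\pi_\ell=1/(1+\sqrt w)$, where $w$ is the common value of $w_{ij}$ in $C_\ell$, or $w=1$ for a singleton. We associate two kinds of voters with $C_\ell$.

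- For each $X\subseteq C_\ell$, a *bulk voter* approves $X$ and all later classes. Her weight is $\rho^\ell\pi_\ell^{|X|-1}(1-\pi_\ell)^{|C_\ell|-|X|}$.
- For each $i\in C_\ell$ and $j\in C_{\ell'}$ with $\ell'>\ell$, a *pair voter* $v_{ij}$ approves $i$, the set $C_{\ell'}\setminus\{j\}$, and all classes after $C_{\ell'}$. Her weight is $w_{ij}\rho^{2\ell-\ell'}$.

The bulk voters of $C_\ell$ have total weight $\rho^\ell/\pi_\ell$, and its pair voters have total weight $O(k^2\rho^{\ell-1})=O(\rho^\ell/k)$. Members of $C_\ell$ are approved only by voters associated with $C_1,\dots,C_\ell$. Apart from the bulk voters of $C_\ell$, these have total weight $O(\rho^\ell/k)$.

Write $\sim$ for equality up to a factor $1+O(1/k)$. For $i<j$ in $C_\ell$, we obtain

$$s_i\sim\rho^\ell,\qquad a_{ij}\sim b_{ij}\sim(1-\pi_\ell)\rho^\ell,\qquad c_{ij}\sim\pi_\ell\rho^\ell.$$

The estimate for the score holds for every member of every class.

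Now let $i\in C_\ell$ and $j\in C_{\ell'}$ with $\ell<\ell'$. This pair is inverted only by $v_{ij}$ and by the voters $v_{ij'}$ with $j'$ in a class after $C_{\ell'}$. The latter have total weight $O(k\rho^{2\ell-\ell'-1})$. Therefore

$$a_{ij}\sim w_{ij}\rho^{2\ell-\ell'},\qquad b_{ij}\sim\rho^{\ell'},\qquad c_{ij}\sim\rho^\ell.$$

In both cases $a_{ij}b_{ij}\sim w_{ij}c_{ij}^2$, so $J_0$ is within $o(1)$ of the modified target.

There are at most $2m^2$ voters, and Lemma 2.1 applies with $W=O(\rho^h)$ and $\omega=\Omega(\rho^{-h})$. For large $m$, it gives an $\varepsilon$-realization with $\ln n=O(\ln m+h\ln k)$, as required. □

*Proof of the lower bound.* Let $k=\lceil3\log_2m\rceil$ and $\rho=k^{1/5}$. Call a $k\times k$ zero-one target *narrow* if it is $\varepsilon$-realized by a weighted election with all scores in $[1,\rho]$. We claim that there are only $2^{o(k^2)}$ narrow targets.

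In such a realization, $|J_0(i,j)-1/2|\ge\gamma$ and $2d_{ij}+c_{ij}\ge\min(s_i,s_j)\ge1$. Consider

$$P_{ij}=4(s_i-c_{ij})(s_j-c_{ij})-c_{ij}^2=(2J_0(i,j)-1)(2d_{ij}+c_{ij})^2.$$

Then $|P_{ij}|\ge2\gamma$, and the sign of $P_{ij}$ determines $D_{ij}$. The numbers $s_i$ and $c_{ij}$ are the inner products of the indicator vectors of the sets $A_i$, with coordinates weighted as the voters are.

The Johnson–Lindenstrauss lemma [11] states that, for $\xi\in(0,1/2)$, any $k+1$ points of a Euclidean space can be mapped into dimension $O(\xi^{-2}\ln k)$ with all squared distances preserved up to a factor $1\pm\xi$. Apply it to the indicator vectors and the origin, keeping the origin fixed. Inner products change by $O(\xi\rho)$, so the values $P_{ij}$ computed from them change by $O(\xi\rho^2)$. For a suitable $\xi=\Theta(\rho^{-2})$, this change is at most $\gamma$, and the dimension is $O(k^{4/5}\ln k)$.

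Rounding all coordinates to multiples of $k^{-2}$ changes each $P_{ij}$ by a further $o(1)$, so the signs are preserved. The coordinates are $O(\sqrt\rho)$, hence the rounded vectors are described by $O(k^{9/5}\ln^2k)$ bits. This proves the claim.

A uniformly random zero-one target on $m$ candidates thus has a narrow $k\times k$ principal submatrix with probability at most $m^k2^{-\binom k2+o(k^2)}=o(1)$. Take a target with none, and an $\varepsilon$-realization of it with $n$ voters.

Since $J_0$ is unchanged when all weights are multiplied by a constant, each interval $[\rho^e,\rho^{e+1})$ contains fewer than $k$ scores. Also, fewer than $k$ scores are zero, because the zero target is narrow. Hence $m\le k(2+\ln n/\ln\rho)$, which gives $\ln n=\Omega(m\ln\ln m/\ln m)$. □

## 5 Rescaling the Geometric Jaccard Measure

Many procedures, including the average-linkage clustering used in [1], are unaffected by a common rescaling of all dissimilarities. With this freedom, geometric Jaccard needs far fewer voters, and the exponent is the same as for geometric Hamming.

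**Theorem 5.1.** *For every $\varepsilon\in(0,1/2)$,*

$$\ln N^*_{J_0}(m,\varepsilon)=(1+o(1))\frac{\ln^2m}{\ln\ln m}.$$

*Proof.* Take an election with $n$ voters that $(\varepsilon/2)$-realizes the target up to scale under $H_0$. Add $mn$ voters who approve everything. Then $mn\le2d_{ij}+c_{ij}\le(m+1)n$, so $mJ_0$ equals the original $H_0$ up to a factor $1+O(1/m)$. The upper bound now follows from Theorem 3.1.

For the lower bound, take an $8$-mixing $\sigma$ and set $D_{ij}=(1+\sigma_{ij})/2$ for $i\ne j$. Consider an $\varepsilon$-realization with scale $\lambda$ and $n$ voters. We may assume that $\ln n\le\ln^2m$.

All signs among candidates of score zero are $-1$, so by mixing there are $O(\ln m)$ such candidates. Put $\delta=1/\ln m$, and cover the positive scores by $O(\ln^3m)$ intervals of the form $[s,(1+\delta)s]$. One interval contains the scores of $m'=m^{1-o(1)}$ candidates, and we keep only these. For large $m$, their $m'\times m'$ sign matrix is $10$-mixing.

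Give the voters a common weight such that all remaining scores lie in $[1,1+\delta]$. Since $d_{ij}$ lies between $a_{ij}$ and $b_{ij}$, we have $c_{ij}+d_{ij}\in[1,1+\delta]$. In particular, $d_{ij}\le2$. Let $\varphi(d)=2\lambda d/(1+d)$. Then $\varphi(d_{ij})$ equals $\lambda J_0(i,j)$ up to a factor $1+\delta$. For large $m$, it is therefore within $\varepsilon'=(\varepsilon+1/2)/2$ of $D_{ij}$.

Let $d_0>0$ be the least $d_{ij}$ with $\sigma_{ij}=1$; such pairs exist by mixing. We have

$$\frac{d_{ij}}{d_0}=\frac{\varphi(d_{ij})}{\varphi(d_0)}\cdot\frac{1+d_{ij}}{1+d_0}.$$

If $\sigma_{ij}=-1$, then $d_{ij}<d_0$, and this ratio is at most $\varepsilon'/(1-\varepsilon')$. If $\sigma_{ij}=1$, it lies between $1$ and $3(1+\varepsilon')/(1-\varepsilon')$. After multiplying the weights by $(1-\varepsilon')/d_0$, we can apply Proposition 3.3 with $\varepsilon'$ and $m'$. □

## 6 Related Work

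The measures $H_p$ and $J_p$, and the observation that $H_0$ and $J_0$ violate Triangle Inequality, are due to [1]. We know of no earlier study of the matrices they produce. Work on related coefficients has looked for constraints that do hold. Kjos-Hanssen [12] proved that a differently normalized version of $J_p$ is a metric for $p\ge1$. Gragera and Suppakitpaisarn [10] found relaxed triangle inequalities for the Sørensen–Dice and Tversky indices.

For the Hamming distance, the matrices realizable up to scale with weighted voters form the cut cone [4]. Embrechts, Hofert, and Wang [5] study the corresponding problem for joint probabilities of binary variables. The necessity part of Theorem 4.1 is the standard fact that containment graphs are comparability graphs [8].

Our question is modeled on McGarvey's theorem [13] and on the bounds of Stearns [14] and Erdős and Moser [7]. Alon [2] showed that the best majority margin that can be guaranteed for every tournament is $\Theta(1/\sqrt m)$. Testing each ballot against a random sign pattern, as we do in Appendix A, is an idea familiar from that setting.

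Theorem 4.3 uses two known techniques. Partitioning by repeated use of Ramsey's theorem is standard for the cochromatic number [6]. Counting sign patterns after a random projection was used by Ben-David, Eiron, and Simon [3] to limit large-margin embeddings.

## 7 Conclusions

Within the families proposed in [1], the geometric mean is the only one that permits arbitrary patterns of dissimilarity. Consequently, a guarantee for an algorithm run on geometric Jaccard cannot rest on a substitute for the triangle inequality that holds in all elections. It has to use further information, such as the range of the scores or the number of voters. Our bounds are asymptotic and do not give useful numerical estimates for small elections.

Two questions remain open. Theorem 4.1 does not cover entries equal to $1$, which force sets of supporters to be disjoint. Theorem 4.3 does not determine the constant in the exponent or its dependence on $\varepsilon$.

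## A Proof of Proposition 3.3

We first check that mixing matrices exist, using the standard net argument [9].

**Lemma A.1.** *A uniformly random $m\times m$ sign matrix is $8$-mixing with probability $1-o(1)$.*

*Proof.* Fix $I$ with $|I|=k$. For a unit vector $z\in\mathbb R^I$, Hoeffding's inequality gives $\Pr(|z^\top\sigma_Iz|>x)\le2e^{-x^2/4}$. The unit sphere has a $1/4$-net of size at most $9^k$, and $\|\sigma_I\|$ is at most twice the maximum of $|z^\top\sigma_Iz|$ on this net. Taking $x=4\sqrt{k\ln m}$, the total failure probability is at most $\sum_{k\ge1}2(9m)^km^{-4k}=o(1)$. □

From now on, we assume the hypotheses of Proposition 3.3 and take $m$ large. Renumber the candidates so that $s_1\le\dots\le s_m$. Then $a_{ij}\le d_{ij}\le5$ and $a_{ij}(s_j-s_i)\le25$.

The *spread* of a set of candidates is its largest score minus its smallest. Let $\tau(g)$ be the least spread of a set of $g$ candidates. It is nondecreasing in $g$ and is attained by consecutive candidates.

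**Lemma A.2.** *If $\ln^2m\le g\le m$, then $\tau(g)\ge1$.*

*Proof.* Otherwise, some set $I$ of at least $g/\lceil1/\gamma\rceil$ candidates has spread at most $\gamma$. For a pair in $I$, the number $e_{ij}=|A_i\triangle A_j|$ satisfies $2d_{ij}\le e_{ij}\le2d_{ij}+\gamma$. Hence $e_{ij}\le11$ and $\sigma_{ij}(e_{ij}-1)\ge\gamma$.

Fix $i_0\in I$ and put $z_i=\mathbf 1_{A_i}-\mathbf 1_{A_{i_0}}$. In the weighted Euclidean norm, $e_{ij}=\|z_i-z_j\|^2$ and $\|z_i\|^2\le11$. Therefore

$$\gamma|I|(|I|-1)\le\sum_{i,j\in I}\sigma_{ij}\big(\|z_i\|^2+\|z_j\|^2-2\langle z_i,z_j\rangle-1\big)\le45\,|I|\,\|\sigma_I\|.$$

Mixing now gives $|I|=O(\ln m)$, a contradiction. □

Put $\eta=\gamma/10^4$, $q=\lceil1/\eta\rceil$, and $h=\lceil200\eta^{-2}\ln m\rceil$. Write $\sigma(U,V)=\sum_{i\in U,j\in V}\sigma_{ij}$. If $U$ and $V$ are disjoint and both have at least $h$ elements, then for all $U'\subseteq U$ and $V'\subseteq V$,

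$$|\sigma(U',V')|\le10\sqrt{|U||V|(|U|+|V|)\ln m}\le\eta|U||V|.\tag{4}$$

Fix an integer $B=\Theta(\ln m)$ with $B\ge4q(q+2)\lceil\log_2m\rceil$ and $B\ge1600h/\gamma$. The next lemma is the main step: multiplying the number of candidates by $B$ multiplies their least spread by almost that number of candidates.

**Lemma A.3.** *If $g\ge\ln^2m$ and $Bg\le m$, then $\tau(Bg)\ge g\,\tau(g)/B$.*

*Proof.* We may assume that $\tau(Bg)<m\,\tau(g)$.

*Step 1: two distant runs.* Take $Bg$ consecutive candidates of spread $\tau(Bg)$. Cut out $\lfloor B/(4q)\rfloor$ disjoint runs of $4qg$ consecutive candidates. Each run has spread in $[\tau(g),m\tau(g))$. By the pigeonhole principle, some $q+2$ runs have spreads in a common interval $[x,2x)$, where $x\ge\tau(g)\ge1$.

Call the first of these the left run and the last the right run. Let $T$ be the smallest score in the right run minus the largest score in the left run. Then $qx\le T\le\tau(Bg)$. For $i$ in the left run and $j$ in the right run,

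$$T\le b_{ij}\le T+4x+5\le(1+9\eta)T.$$

Hence $Ta_{ij}\le25$ and $|Ta_{ij}-d_{ij}^2|\le225\eta$. Let $\theta=(\varepsilon^2+(1-\varepsilon)^2)/2$. Since $\sigma_{ij}(d_{ij}^2-\theta)\ge\gamma$, we get

$$\sigma_{ij}(Ta_{ij}-\theta)\ge\gamma-225\eta.\tag{5}$$

Cut each of the two runs into $4q$ groups of $g$ consecutive candidates, and keep every second group. Denote the kept groups by $L_1,\dots,L_{2q}$ and $R_1,\dots,R_{2q}$, numbered *away from the gap* between the runs. Let $L$ and $R$ be their unions. Call a pair *internal* if its members lie in different kept groups on the same side. A discarded group lies between them, so every internal pair has $a_{ij}\le25/\tau(g)$.

*Step 2: the inversions correlate with $\sigma$.* Let $L^*$ consist of those $i\in L_{q+1}\cup\dots\cup L_{2q}$ that satisfy $\sigma(\{i\},R_u)\le\eta g$ for every $u$. Define $R^*$ symmetrically. By (4), fewer than $h$ candidates fail this test for a given $u$. So at most $2qh\le\eta g$ candidates fail it on each side. It follows that $|L^*|,|R^*|\ge qg/2$, and that

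$$\sigma(\{i\},R_u\cap R^*)\le2\eta g\quad\text{for all } i\in L^*\text{ and all }u.\tag{6}$$

The same holds with the sides exchanged. Put $Z=\sum_{i\in L^*,\,j\in R^*}\sigma_{ij}a_{ij}$. By (4) and (5),

$$TZ\ge(\gamma-226\eta)(qg)^2/4.\tag{7}$$

*Step 3: the contribution of one voter.* Fix a voter. Let $U$ be the set of candidates in $L$ that she approves, and let $V$ be the set of candidates in $R$ that she does not approve. Let $y$ be the number of internal pairs that she inverts. We claim that

$$\sigma(U\cap L^*,V\cap R^*)\le8\eta|U||V|+2hy/g.\tag{8}$$

If $|U|,|V|\ge h$, this follows from (4). Reversing the order of the candidates and complementing the ballot exchanges the two sides and preserves inversions. So we may assume that $|U|<h$.

Let $u$ be the least index with $|V\cap R_u|<g/2$, where we set $R_0=R_{2q+1}=\emptyset$. Then $|V|\ge(u-1)g/2$. Each member of $V$ in a group after $R_u$ forms at least $g/2$ inverted pairs with $R_u$. Each nonmember of $V$ in a group before $R_{u-1}$ forms at least $g/2$ inverted pairs with $R_{u-1}$. All these pairs are internal and distinct.

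Thus, outside $R_{u-1}\cup R_u$, the set $V$ differs from $R_1\cup\dots\cup R_{u-2}$ in at most $2y/g$ candidates. By (6), every $i\in L^*$ satisfies

$$\sigma(\{i\},V\cap R^*)\le2\eta g(u-1)+|R^*\cap(R_{u-1}\cup R_u)|+2y/g.$$

The first term is at most $4\eta|V|$. The second is zero if $u\le q$, and otherwise it is at most $2g\le4|V|/q\le4\eta|V|$. Summing over the fewer than $h$ candidates in $U\cap L^*$ proves (8).

*Step 4: summing over the voters.* Multiply (8) by the voter's weight and sum over all voters. The left side becomes $Z$. The weighted sum of $|U||V|$ is $\sum_{i\in L,j\in R}a_{ij}\le100(qg)^2/T$. There are at most $4(qg)^2$ internal pairs, so the weighted sum of $y$ is at most $100(qg)^2/\tau(g)$. Comparing with (7) gives

$$\frac{\gamma-226\eta}{4}\le800\eta+\frac{200hT}{g\,\tau(g)}.$$

By the choice of $\eta$, the last term is at least $\gamma/8$. Hence $\tau(Bg)\ge T\ge\gamma g\,\tau(g)/(1600h)\ge g\,\tau(g)/B$. □

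*Proof of Proposition 3.3.* Let $k$ be the largest integer with $B^k\le m/3$, so that $k=(1+o(1))\ln m/\ln\ln m$. Lemma A.2 gives $\tau(B^2)\ge1$. Lemma A.3 gives $\tau(B^{\ell+1})\ge B^{\ell-1}\tau(B^\ell)$ for $2\le\ell<k$. Therefore

$$\tau(B^k)\ge B^{(k-1)(k-2)/2}.$$

By (4), there is a pair with $\sigma_{ij}=1$ such that $i$ is among the first $B^k$ candidates and $j$ is among the last $B^k$. At least $B^k$ candidates lie between them, so $b_{ij}\ge s_j-s_i\ge\tau(B^k)$. Since $a_{ij}>0$ and all voters have the same weight,

$$n\ge\frac{b_{ij}}{a_{ij}}=\frac{b_{ij}^2}{d_{ij}^2}\ge\frac{B^{(k-1)(k-2)}}{25}.$$

As $\ln B=(1+o(1))\ln\ln m$, we conclude that $\ln n\ge(1-o(1))\ln^2m/\ln\ln m$. □
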